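# Learning Based Task Assignment with Linear Temporal Logic Constraints: Sharp Rates in the Mixing Cycle

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies how long it takes to learn a task assignment that satisfies a linear temporal logic specification and minimizes the average cost per cycle, when the transition probabilities are unknown. Wu, Hu and Lin stated a bound that is polynomial in the size of the system and in the $\epsilon$-mixing cycle $T$. We determine the optimal rate up to logarithmic factors. Let $d$ be the number of unknown probabilities and let $B$ bound the cost of a cycle. If the mixing condition holds from every state that begins a cycle, then $\tilde\Theta\big(d(TB/\epsilon+B^2/\epsilon^2)\big)$ cycles are necessary and sufficient. In particular, $T$ does not multiply $1/\epsilon^2$. The controller uses one trajectory, is not told $T$, and needs no unichain assumption. Almost surely it satisfies the specification and its average cost converges to the optimum of its end component. If mixing is assumed only from the entrance of the component, as in the original theorem, then restarts are necessary and the optimal rate is $\tilde\Theta(dTB^2/\epsilon^2)$.

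**Note to Practitioners**—In repetitive work shared by a human and a robot, effects such as fatigue may take many rounds to average out. A natural way to compare task assignments is to treat each such stretch as one noisy measurement. This paper shows that fewer rounds suffice, provided that a good assignment recovers from any starting condition. The method requires observable states and a known list of possible transitions. The results concern the amount of data, and neither constants nor computing time have been optimized.

## I. Introduction

### A. Background and Motivation

A human and a robot that share an assembly task repeat the same job many times, and a supervisor decides who performs each step. The supervisor must obey rules written in linear temporal logic (LTL). It should also keep the average cost per cycle (ACPC) low. The possible changes in robot status, trust and fatigue are often known, but their probabilities are not.

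Wu, Hu and Lin [1] modeled this system as a parallel composition of Markov decision processes (MDPs). Their guarantee uses the $\epsilon$-mixing cycle $T$, a number of cycles over which the expected average cost of an optimal policy exceeds the optimal ACPC $J^*$ by at most $\epsilon$. Their main theorem states that polynomially many steps yield a policy whose $T$-cycle average cost is below $J^*+3\epsilon$.

That theorem assumes that $T$ is known, that cycles have at most $D$ steps, and that each accepting end component is unichain with a unique entrance. Its proof estimates transition probabilities to accuracy $\epsilon/(|S|TR_{\max}D^2)$. For this the Chernoff bound asks for order $|S|^2T^2R_{\max}^2D^4/\epsilon^2$ visits to each state-action pair. The present paper asks for the true dependence on $T$ and $\epsilon$.

### B. Relevant Work

ACPC optimization under LTL constraints in a known model was studied in [2], [3]. Learning guarantees in terms of an $\epsilon$-mixing time go back to Kearns and Singh [4] and to R-max [5], where mixing is required from every state. Fu and Topcu [6] and Perez et al. [7] gave related guarantees for the probability of satisfying a formula. Křetínský et al. [8] combined parity constraints with near-optimal mean payoff, given the support and a lower bound on the probabilities. Voloshin et al. [9] optimized costs under LTL constraints, given such a lower bound and a simulator.

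The sharpest rates concern ordinary average-cost MDPs, in which every step is a cycle. They are expressed through the span $\mathrm{sp}$ of the optimal bias, both on one trajectory [10]–[12] and with a simulator [13]. Given the span, Zamir et al. [12] obtain regret $\tilde O(\sqrt{\mathrm{sp}|S||A|n}+\Gamma\,\mathrm{sp}|S||A|)$ in $n$ steps, together with a variance-dependent refinement. Here $\Gamma$ is the largest number of successors. Accuracy $\epsilon$ then costs order $\mathrm{sp}/\epsilon^2$ steps per state-action pair. The span can be of order $T$, or arbitrarily larger (Section VII), so the span-based rates give at best $T/\epsilon^2$ in terms of the mixing cycle. Ratio objectives have been treated through the diameter in [14].

Several tools below are borrowed:

- Optimism with doubling counts comes from [15], and planning under a span constraint from [16].
- Learning the components separately is standard for factored MDPs [17], [18].
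- The exponential criterion is that of [19].
- Comparing means through variance and Hellinger distance is used in [20].
- Meeting the specification by increasingly rare excursions follows [3], [8].

### C. Contributions

Let $d$ count the free transition probabilities of the components. The notation $\tilde O$ in our results hides only powers of $\ln(2dDTB/(\epsilon\delta))$, or of $\ln(2dnT/\delta)$ for a run of $n$ steps.

- When mixing holds from every state that begins a cycle, Theorem 1 gives a learning time of $\tilde O\big(d(TB/\epsilon+B^2/\epsilon^2)\big)$ cycles. It needs no restarts, no knowledge of $T$, and no unichain or entrance assumption, and it allows unbounded cycle lengths. To our knowledge this rate is new even for ordinary average-cost MDPs.
- The main new step is Lemma 2. It shows that a one-sided bound on expected cost, at the single horizon $T$, already controls exponential moments with a variance term of only $B^2(1+\ln T)$ per cycle.
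- Under the weaker mixing hypothesis of [1], Theorem 2 obtains the conclusion of [1] from $\tilde O(dTB^2/\epsilon^2)$ cycles with restarts. Neither upper bound depends on the size of the automaton or on the number of accepting pairs.
- Theorem 3 shows that both rates are optimal up to logarithmic factors.

In an ordinary communicating MDP, every positive integer $T\ge\mathrm{sp}/\epsilon$ is a mixing cycle. For bounded $\Gamma$, Theorem 1 therefore contains the minimax span-based rate, and it improves on that rate when $\mathrm{sp}\gg1+\epsilon T$. For a single dense MDP with $\mathrm{sp}\approx\epsilon T$, the bound of [12] remains better by a factor of up to $\Gamma$.

Section II collects preliminaries and Section III formulates the problems. Sections IV and V treat the known and the unknown model. Section VI proves the lower bounds, Section VII gives examples, and Section VIII concludes.

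## II. Preliminaries

### A. Markov Decision Processes and Linear Temporal Logic

We consider a finite labeled MDP with states $S$, actions $A$ and costs in $[0,R_{\max}]$. The specification is $\phi=\square\Diamond\pi\wedge\varphi$, where the proposition $\pi$ marks the start of a cycle.

Form the product of the MDP with a deterministic Rabin automaton for $\phi$. A reachable accepting maximal end component (AMEC) $\mathcal C$ of the product consists of a state set $X$ and sets of permitted actions. We use the following facts [21, Ch. 10].

- Permitted actions never leave $X$, and they make $X$ strongly connected.
- A run that stays in $\mathcal C$ and visits all its states infinitely often satisfies $\phi$.
- The AMECs are determined by the supports of the transitions. If $\phi$ can be satisfied almost surely, the supports also determine a policy that reaches an AMEC almost surely.

All policies below use permitted actions only. *Stationary* means memoryless and deterministic. We write $P_{x,a}$ for the law of the successor and $c(x,a)$ for the cost.

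### B. Probabilistic Tools

Let $\rho^2(p,q)=\sum_z(\sqrt{p(z)}-\sqrt{q(z)})^2$. This quantity is at most $2$ and at most $\mathrm{KL}(p\|q)$. It is subadditive over product measures and does not increase under maps [22]. If $\hat p$ is the empirical law of $\nu$ independent samples from a law $p$ on $k$ points, the method of types [23] gives

$$\Pr\{\mathrm{KL}(\hat p\|p)>z\}\le(\nu+1)^{k-1}e^{-\nu z}.\tag{1}$$

We also use four classical inequalities.

- (Ville) A nonnegative martingale starting at $1$ ever exceeds $e^z$ with probability at most $e^{-z}$.
- (Hoeffding) If $Y$ lies in an interval of length $b$, then $\ln\mathbb Ee^{\lambda Y}\le\lambda\mathbb EY+\lambda^2b^2/8$.
- (Azuma) A sum of $N$ martingale differences, each with conditional range at most $b$, exceeds $z>0$ with probability at most $e^{-2z^2/(Nb^2)}$.
- (Pinsker) Total variation distance is at most $\sqrt{\mathrm{KL}/2}$.

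## III. Modeling and Problem Formulation

### A. Modeling

The system is a parallel composition $\mathcal M_1\|\cdots\|\mathcal M_m$, where $m=1$ is allowed. An action is enabled if it is enabled in every component whose alphabet contains it. Those components move independently, the others stay where they are, and costs add.

A *row* $r$ is a state-action pair of one component that has $k_r\ge2$ possible successors. Put

$$d=\sum_r(k_r-1),$$

and assume $d\ge1$. There are at most $d$ rows, and $\sum_rk_r\le2d$.

Fix an AMEC $\mathcal C$. Let $X_\pi$ be its set of states labeled $\pi$, which is nonempty, and let $\chi$ be the indicator of $X_\pi$. A *cycle* runs from one visit to $X_\pi$ until the next. Fix $\epsilon>0$ and $0<\delta<1$.

**Assumption 1.** States are observed. The supports, labels and costs are known, and the probabilities are unknown.

**Assumption 2.** An integer $D$ is known such that every path of $D$ steps in $\mathcal C$ takes a step from $X_\pi$ or costs at least $\epsilon$.

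**Remark 1.** Assumption 2 holds if cycles have at most $D$ steps, as in [1]. It also holds with $D=\lceil\epsilon/c_{\min}\rceil$ if all costs are at least $c_{\min}>0$, however long the cycles are.

### B. Problem Formulation

Consider the recurrent classes of stationary policies in $\mathcal C$, with their invariant state-action laws $\mu$. Let $J^*_{\mathcal C}$ be the least value of $\mu(c)/\mu(\chi)$ over the classes that meet $X_\pi$.

This is the optimal ACPC in $\mathcal C$. Indeed, under any policy the limit points of the state-action frequencies are almost surely invariant, and hence are mixtures of such laws $\mu$ [24, Ch. 8–9]. A class that misses $X_\pi$ has positive cost by Assumption 2. So the lower limit of the cost per cycle is almost surely at least $J^*_{\mathcal C}$.

A stationary policy $g$ is *proper* if it reaches $X_\pi$ almost surely from every state. A number $B\ge\max(R_{\max},\epsilon)$ is a *cycle bound* for $g$ if, from every state, the expected cost until the next visit to $X_\pi$ is at most $B$. For $x\in X_\pi$, let $J^{g,T}(x)$ be the expected cost of $T$ cycles from $x$, divided by $T$.

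**Definition 1.** An integer $T\ge1$ is an *$\epsilon$-mixing cycle of $\mathcal C$ with bound $B$* if some proper $g$ with cycle bound $B$ satisfies

$$J^{g,T}(x)\le J^*_{\mathcal C}+\epsilon\qquad\text{for all }x\in X_\pi.\tag{2}$$

The condition is one-sided and concerns one policy at one horizon. Mixing cycles exist for every positive accuracy. To see this, take an optimal recurrent class and steer to it from all other states. The resulting $g$ is proper, and $J^{g,T}(x)\to J^*_{\mathcal C}$ for each $x\in X_\pi$.

**Problem 1.** Control a single run in $\mathcal C$ so that $\phi$ holds almost surely. With probability at least $1-\delta$, for every $K\ge K_0$, the average cost of cycles $K+1,\dots,2K$ should be at most $J^*_{\mathcal C}+2\epsilon$. Make the learning time $K_0$ small.

In [1], inequality (2) is required only at one state $e_{\mathcal C}\in X_\pi$, the entrance of $\mathcal C$. This leads to a second problem.

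**Problem 2.** Suppose $T$ is given and that every cycle in every AMEC has at most $D$ steps and costs at most $B$, where $B\ge\epsilon$. The learner may restart at any entrance. As in [1], travel to an entrance is not counted. Using few cycles, return $\mathcal C$ and a stationary $f$ with small $J^{f,T}(e_{\mathcal C})$.

Example 3 shows that Problem 2 cannot be solved without restarts.

## IV. Cost Certificates with Known Model

For $H>0$, a law $p$ and a function $v$, write

$$\Phi_H(p,v)=H\ln\sum_zp(z)e^{v(z)/H}.$$

**Definition 2.** An *$H$-certificate of level $J\ge0$* for a stationary policy $g$ is a function $h:X\to[0,H]$ such that

$$c(x,g(x))-J\chi(x)+\Phi_H(P_{x,g(x)},h)\le h(x)\qquad\text{for all }x.$$

Section V shows that learning to perform at level $J$ costs $\tilde O(dH)$ in total, so we want $H$ small. Treating each block of $T$ cycles as one bounded random variable leads to $H\approx TB^2/\epsilon$. This section obtains $H\approx TB+B^2/\epsilon$.

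Put $\Lambda=1+\ln T$. For $\xi=(\xi_0,\dots,\xi_{T-1})$, let $\mathrm{av}(\xi)$ be the mean of the coordinates. With indices taken modulo $T$, define

$$Q(\xi)=\sum_{\ell=1}^{T-1}\frac1{\ell(\ell+1)}\sum_{i=0}^{T-1}(\xi_{i+\ell}-\xi_i)^2,\qquad\|\xi\|^2=\xi_0^2+Q(\xi).$$

The form $Q$ is a discrete version of the squared $H^{1/2}$ Sobolev seminorm on the circle. It is unchanged by rotating the coordinates or adding a constant to all of them.

**Lemma 1.**

(a) $|\mathrm{av}(\xi)|\le\sqrt\Lambda\,\|\xi\|$.

(b) Let $y_0,\dots,y_T$ satisfy $|y_{k+1}-y_k|\le B$. Put $y=(y_0,\dots,y_{T-1})$ and $y^+=(y_1,\dots,y_T)$. Then

$$Q(y)\le T^2B^2\ln T,\qquad|Q(y^+)-Q(y)|\le4B|y_T-y_0|\ln T.$$

*Proof.* We use $\sum_{\ell=1}^{T-1}1/(\ell+1)\le\ln T$ throughout.

(a) Telescoping the running means of $\xi$ gives

$$\mathrm{av}(\xi)-\xi_0=\sum_{0\le j<i<T}\frac{\xi_i-\xi_j}{i(i+1)}.$$

The weights sum to at most $\ln T$. The weight of $(j,i)$ is at most $1/(\ell(\ell+1))$ with $\ell=i-j$. By Cauchy–Schwarz, $|\mathrm{av}(\xi)|\le|\xi_0|+\sqrt{Q(\xi)\ln T}\le\sqrt\Lambda\|\xi\|$.

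(b) For each $\ell$, the inner sum in $Q(y)$ has $T-\ell$ terms bounded by $\ell^2B^2$ and $\ell$ terms bounded by $(T-\ell)^2B^2$. It is thus at most $\ell T^2B^2$, which gives the first bound.

The vector $y^+$ is a rotation of $(y_T,y_1,\dots,y_{T-1})$. Replacing $y_0$ by $y_T$ affects only the terms $i=0$ and $i=T-\ell$ of the inner sum, and changes it by

$$2(y_0-y_T)\big[(y_\ell-y_0)+(y_{T-\ell}-y_T)\big].$$

This is at most $4\ell B|y_T-y_0|$ in absolute value. Summing with the weights gives the second bound. ∎

**Lemma 2.** Let $g$ be proper with cycle bound $B$, and suppose $J^{g,T}(x)\le J$ for all $x\in X_\pi$. For every $H\ge9\Lambda^2TB$, the policy $g$ has an $H$-certificate of level $J+3\Lambda B^2/H$.

*Proof.* Since $J^{g,T}\le B$, we may assume $0\le J\le B$. At a state $x$, write $c=c(x,g(x))$, and let $P$ denote expectation over the successor $x'$.

Let $V_k(x)$ be the expected cost under $g$ before the $(k+1)$-th visit to $X_\pi$, counting a visit at time $0$. Then $0\le V_0\le B$ and $0\le V_{k+1}-V_k\le B$. Outside $X_\pi$ we have $V_k=c+PV_k$. On $X_\pi$ we have $V_0=0$, $V_{k+1}=c+PV_k$ and $V_T\le TJ$.

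Put $y_k(x)=V_k(x)-kJ$, so that Lemma 1(b) applies at every state. Let $u=-y_T\ge0$ on $X_\pi$, and let $u=0$ elsewhere. The expected next vector $\bar y=Py$ satisfies

$$\bar y=y-c\mathbf 1\ \text{ outside }X_\pi,\qquad\bar y=y^++(J-c)\mathbf 1\ \text{ on }X_\pi.\tag{3}$$

Averaging the coordinates, as is done in martingale approximation [25], gives

$$c-J\chi+P\,\mathrm{av}(y)-\mathrm{av}(y)=-u/T.\tag{4}$$

We use the slack $u/T$ to pay for the variance. Define

$$G(x)=\|y(x)-B\mathbf 1\|^2=(B-y_0)^2+Q(y),\qquad\sigma^2=\mathbb E\|y(x')-\bar y\|^2.$$

By Lemma 1(b), $G\le\Lambda T^2B^2$. The norm comes from an inner product, so $PG=\|\bar y-B\mathbf 1\|^2+\sigma^2$.

Outside $X_\pi$, (3) gives $Q(\bar y)=Q(y)$ and $(B-\bar y_0)^2\ge(B-y_0)^2$. On $X_\pi$, (3) and Lemma 1(b) give $Q(\bar y)\ge Q(y)-4\Lambda Bu$, while $(B-y_0)^2=B^2$. In both cases

$$PG-G\ge\sigma^2-4\Lambda Bu-B^2\chi.\tag{5}$$

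Let $\kappa=9\Lambda/(4H)$, so that $\kappa\le1/(4\Lambda TB)$, and set $h=\mathrm{av}(y)-\kappa G$. When (4) and (5) are combined, the coefficient of $u$ is $4\kappa\Lambda B-1/T\le0$. Hence

$$c-J\chi+Ph-h\le\kappa B^2\chi-\kappa\sigma^2.\tag{6}$$

The ball $\|z-B\mathbf 1\|\le\sqrt\Lambda\,TB$ contains every $y(x')$, and by convexity it contains $\bar y$. By Lemma 1(a), the map $z\mapsto\mathrm{av}(z)-\kappa\|z-B\mathbf 1\|^2$ is Lipschitz on this ball with constant $\sqrt\Lambda(1+2\kappa TB)\le\frac32\sqrt\Lambda$. Therefore

$$\mathrm{Var}\,h(x')\le\tfrac94\Lambda\sigma^2=H\kappa\sigma^2.$$

The value $\mathrm{av}(y)$ lies within $(T-1)B/2$ of $y_0\in[0,B]$, and $0\le\kappa G\le TB/4$. So the range of $h$ has length at most $5TB/4\le H$. Using $e^z\le1+z+z^2$ for $z\le1$, we obtain

$$\Phi_H(P_{x,g(x)},h)\le Ph+\mathrm{Var}\,h(x')/H\le Ph+\kappa\sigma^2.$$

By (6), $h-\min h$ is a certificate of level $J+\kappa B^2\le J+3\Lambda B^2/H$. ∎

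## V. Dynamic Task Assignment with Unknown Model

### A. Learning against a Certificate

The next lemma takes the place of the simulation lemma of [1].

**Lemma 3.** For laws $p,q$ and a function $v$ with values in $[0,H]$,

$$\Phi_{2H}(p,v)\le\Phi_H(q,v)+8H\rho^2(p,q).$$

*Proof.* Let $w=e^{v/(2H)}\in[1,\sqrt e]$. Let $\mu$ and $s^2$ be its mean and variance under $q$, and put $\tau=\sqrt{\mu^2+s^2}\in[1,\sqrt e]$. The identity $p-q=(\sqrt p-\sqrt q)^2+2\sqrt q(\sqrt p-\sqrt q)$ and Cauchy–Schwarz give

$$\mathbb E_pw-\mu=\sum(p-q)(w-\mu)\le(\sqrt e-1)\rho^2+2s\rho\le4\rho^2+\frac{s^2}{2\sqrt e}.$$

Since $\tau-\mu=s^2/(\tau+\mu)\ge s^2/(2\sqrt e)$, we have $\mathbb E_pw\le\tau(1+4\rho^2)$. Take logarithms and multiply by $2H$, noting that $2H\ln\tau=\Phi_H(q,v)$. ∎

The following procedure applies to any finite system with known $c$ and $\chi$ in which the successor of $(x,a)$ is a known function of independent, observed outcomes of a set $\mathrm{Row}(x,a)$ of rows. An AMEC is such a system. Let $\mathcal F$ be a class of stationary policies, by default all of them.

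**Algorithm 1: OptimisticControl$(H,n,\delta)$**

1. Set $\iota=\ln(4dn/\delta)$ and start with no data.
2. Let $\nu_r$ be the number of samples of row $r$. Build $\hat P$ from the empirical laws of the rows, using the uniform law on the support if $\nu_r=0$. Set
$$\gamma(x,a)=\sum_{r\in\mathrm{Row}(x,a)}\frac{k_r\iota}{\max(1,\nu_r)}.$$
3. Compute a *plan*, which consists of $f\in\mathcal F$, $v:X\to[0,H]$ and $\tilde J\ge0$, with $\tilde J$ minimal subject to
$$c(x,f(x))-\tilde J\chi(x)+\Phi_{2H}(\hat P_{x,f(x)},v)-8H\gamma(x,f(x))\le v(x)\quad\text{for all }x.\tag{7}$$
Halt if (7) is infeasible.
4. Follow $f$ until the count of some row reaches one of $1,2,4,\dots$, then return to step 2. Halt after $n$ steps in total.

When (7) is feasible, the minimum exists by compactness.

**Lemma 4.** Algorithm 1 computes at most $2d\iota$ plans. Suppose some policy in $\mathcal F$ has an $H$-certificate of level $J$. Then from any initial state, with probability at least $1-\delta$, the algorithm runs for all $n$ steps, and every interval $I$ of steps satisfies

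$$\sum_{t\in I}\big(c_t-J\chi(x_t)\big)\le102\,dH\iota^2.$$

*Proof.* The number of plans is at most $1+d(1+\log_2n)\le2d\iota$.

Generate the successive outcomes of each row in advance, as an independent sequence. Apply (1) with $z=k_r\iota/\nu$ to every row and every $1\le\nu\le n$. Each application fails with probability at most $e^{-\iota}$. Thus, with probability at least $1-\delta/4$, every estimate satisfies

$$\rho^2(P_{x,a},\hat P_{x,a})\le\gamma(x,a)\qquad\text{for all }x,a.$$

On this event Lemma 3 shows that the certificate satisfies (7) with $\tilde J=J$. So the algorithm does not halt early, and every plan has $\tilde J\le J$.

Let $v_t$ and $\gamma_t=\gamma(x_t,a_t)$ belong to the plan in force at time $t$. Put

$$Z_t=v_t(x_{t+1})-\Phi_{4H}(P_{x_t,a_t},v_t),$$

with $Z_t=0$ after a halt. Lemma 3 at scale $2H$ gives $\Phi_{4H}(P_{x_t,a_t},v_t)\le\Phi_{2H}(\hat P_{x_t,a_t},v_t)+16H\gamma_t$. With (7), this yields

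$$c_t-J\chi(x_t)\le v_t(x_t)-v_t(x_{t+1})+Z_t+24H\gamma_t.\tag{8}$$

We sum (8) over $I$. The differences of $v_t$ telescope within each plan and contribute at most $2d\iota H$.

The variable $e^{Z_t/(4H)}$ has conditional mean $1$. Apply Ville's inequality from each of the $n$ starting times. With probability at least $1-\delta/4$, we get $\sum_{t\in I}Z_t\le4H\iota$ for all $I$.

If a row has been used $N$ times before step $t$, its count in the current plan satisfies $\max(1,\nu_r)\ge(N+1)/2$. Hence

$$\sum_t\gamma_t\le\sum_r2k_r\iota(1+\ln n)\le4d\iota^2.$$

Since $\iota\ge1$, the total is at most $(2+4+96)dH\iota^2$. ∎

### B. Learning on a Single Trajectory

For $j\ge1$, let *phase $j$* consist of cycles $2^j,\dots,2^{j+1}-1$. Put

$$n_j=4^jD,\qquad\delta_j=2^{-j}\delta,\qquad\iota_j=\ln\frac{4dn_j}{\delta_j},\qquad H_j=\frac{\epsilon\,2^j}{1020\,j\,d\,\iota_j^2}.$$

A *random action* is one chosen uniformly from the permitted actions.

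**Algorithm 2: PhasedTaskAssignment$(\epsilon,\delta,D)$**

Take random actions until phase 1 begins. In each phase $j$:

1. Take $j$ random actions.
2. Run Algorithm 1 with parameters $(H_j,n_j,\delta_j)$, interrupting it when the phase ends.
3. If it halts earlier, take random actions until the phase ends.

**Theorem 1.** Under Assumptions 1 and 2, run Algorithm 2 from any state of an AMEC $\mathcal C$.

(i) Almost surely, $\phi$ holds and the average cost of the first $K$ cycles converges to $J^*_{\mathcal C}$.

(ii) Let $T$ be any $\epsilon$-mixing cycle of $\mathcal C$ with bound $B$. For an absolute constant $C$, put

$$K_0=C\,d\left(\frac{TB}{\epsilon}+\frac{B^2}{\epsilon^2}\right)\ln^5\frac{2dDTB}{\epsilon\delta}.$$

With probability at least $1-\delta$, for all $K\ge K_0$, the average cost of cycles $K+1,\dots,2K$ is at most $J^*_{\mathcal C}+2\epsilon$.

*Proof.* Random actions reach $X_\pi$ almost surely, so every phase ends. For $j\ge|X|$, the first $j$ actions of phase $j$ visit any prescribed state with conditional probability bounded below by a positive constant. By the conditional Borel–Cantelli lemma, every state is visited infinitely often. Hence $\phi$ holds almost surely.

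*One phase.* Fix any $g,T,B,J$ as in Lemma 2, replacing $J$ by $\min(J,B)$. Call phase $j$ *late* if

$$H_j\ge H_*:=9\Lambda^2TB+6\Lambda B^2/\epsilon.$$

In a late phase, $g$ has an $H_j$-certificate of level $J_j=J+3\Lambda B^2/H_j\le J+\epsilon/2$. Moreover, $\iota_j\ge j$ and $H_j\ge B$ imply

$$2^j\ge1020\,j^3B/\epsilon.\tag{9}$$

Apply Lemma 4 conditionally on the past. With probability at least $1-\delta_j$, planning in this phase is always feasible, and on every interval controlled by Algorithm 1 the sum of $c_t-J_j\chi(x_t)$ is at most $\epsilon2^j/(10j)$.

On this event the phase ends before the budget $n_j$ is spent. Otherwise those $n_j$ steps would include at most $2^j$ steps from $X_\pi$, and so would cost at most $2^j(B+\epsilon)$. Split them into $4^j$ blocks of $D$ steps. Assumption 2 would then give $4^j\le2^j(2+B/\epsilon)$, contrary to (9).

By (9), the opening random actions cost at most $jB\le\epsilon2^j/(10j)$. So with probability at least $1-\delta_j$, every interval $I$ within a late phase $j$ satisfies

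$$\sum_{t\in I}\big(c_t-J_j\chi(x_t)\big)\le\frac{\epsilon2^j}{5j}.\tag{10}$$

*Part (ii).* Take $g$ from Definition 1, so that $J\le J^*_{\mathcal C}+\epsilon$. With probability at least $1-\delta$, (10) holds in all late phases.

Phase $j$ is late exactly when $2^j\ge1020\,j\iota_j^2\,dH_*/\epsilon$. Here $\iota_j=\ln(4dD/\delta)+j\ln8$ and $H_*\le9\Lambda^2(TB+B^2/\epsilon)$. For a sufficiently large $C$, every $j$ with $2^j\ge K_0/2$ is therefore late.

Let $K\ge K_0$, and let cycle $K+1$ lie in phase $j$. Then $K/2<2^j\le2K$, and $j\ge3$ by (9). Cycles $K+1,\dots,2K$ lie in phases $j$ and $j+1$. By (10), their total cost is at most

$$K(J+\epsilon/2)+\frac{3\epsilon2^j}{5j}\le K(J+\epsilon)\le K(J^*_{\mathcal C}+2\epsilon).$$

*Convergence in (i).* For any $\eta>0$, there are $g,T,B$ to which Lemma 2 applies with $J=J^*_{\mathcal C}+\eta$. Since $H_j\to\infty$, all large phases are late and $J_j\le J+o(1)$. By Borel–Cantelli, (10) almost surely fails in only finitely many phases.

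Because $\sum_{j\le\log_2K}2^j/j=o(K)$, the upper limit of the average cost is at most $J^*_{\mathcal C}+\eta$. Let $\eta\to0$ along a sequence. The matching lower limit was noted in Section III. ∎

**Remark 2.** As in [1], the cost of the learning period is not charged in (ii). There is thus no conflict with the lower bound of [12] on cumulative regret without prior knowledge. If $T$ is known, Lemmas 2 and 4 also give a cumulative bound. In an ordinary MDP with costs in $[0,1]$, take $H=9\Lambda^2T+\sqrt{n/d}$. With probability at least $1-\delta$, the first $n$ steps then cost at most

$$n\min_g\max_xJ^{g,T}(x)+\tilde O\big(\sqrt{dn}+dT\big).$$

### C. Mixing from the Entrance Only

**Theorem 2.** Under Assumption 1 and the conditions of Problem 2, a learner using

$$O\!\left(\frac{dTB^2}{\epsilon^2}\ln^2\frac{2dDTB}{\epsilon\delta}\right)$$

cycles returns an AMEC $\mathcal C$ and a stationary $f$ such that, with probability at least $1-\delta$,

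$$J^{f,T}(e_{\mathcal C})\le\min_{\mathcal C',g}J^{g,T}(e_{\mathcal C'})+\epsilon.$$

In particular, let $J^*=\min_{\mathcal C'}J^*_{\mathcal C'}$. If (2) holds at the entrance of an optimal AMEC, which is the property used in [1], then $J^{f,T}(e_{\mathcal C})\le J^*+2\epsilon$.

*Proof.* Build a system with a state $*$ and disjoint copies of the AMECs, each with a cycle counter. At $*$, a free action selects an entrance. After $T$ cycles the system returns to $*$. Call such an excursion a *trial*, and let $\chi$ now be the indicator of $*$. A member of $\mathcal F$ consists of a choice at $*$ and, for each AMEC, a stationary policy that ignores the counter. This construction adds no rows.

Let $V(f)$ be the expected cost of a trial, and let $g$ minimize it over $\mathcal F$. Put $H=TB^2/\epsilon\ge TB$. Define $h(*)=0$, and elsewhere $h(z)=H\ln\mathbb E^g_ze^{W/H}$, where $W\in[0,TB]$ is the remaining cost of the trial. The inequality of Definition 2 is an equality away from $*$. By Hoeffding's inequality, it holds at $*$ with level $V(g)+\epsilon T/8$.

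Run Algorithm 1 for $M$ trials, with $n=2MDT$ and confidence parameter $\delta/2$. Then $\iota=\ln(16dMDT/\delta)$. Choose the least $M$ with $M\ge200\,d\iota^2B^2/\epsilon^2$. The resulting $MT$ cycles are within the stated bound.

Give a trial the score $TB$ if the plan is recomputed during it, and otherwise score it by its cost. The conditional mean of the score is at least $V(f)$, where $f$ is the policy at the start of the trial.

Group the trials by their starting plan. Suppose group $i$ has policy $f_i$, size $m_i\ge1$ and mean score $\bar Y_i$. Put

$$U_i=\bar Y_i+TB\sqrt{\iota/m_i},$$

and return the policy with the least $U_i$, together with the AMEC it selects.

Apply Azuma's inequality to each of the at most $M^2$ intervals of trials. Except with probability $M^2e^{-2\iota}\le\delta/2$, we have $V(f_i)\le U_i$ for all $i$. There are at most $2d\iota$ groups and at most $2d\iota$ altered scores. Lemma 4 and Cauchy–Schwarz now give

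$$\min_iU_i\le\frac1M\sum_im_iU_i\le V(g)+\frac{\epsilon T}8+\frac{102\,dH\iota^2+2d\iota TB}{M}+TB\sqrt{\frac{2d\iota^2}M}.$$

By the choice of $M$, the right side is at most $V(g)+\epsilon T$. ∎

Running Algorithm 2 after the $T$ cycles of $f$ makes $\phi$ hold almost surely.

## VI. Lower Bounds

**Theorem 3.** There are absolute constants $c_0,d_0>0$ with the following property. Let $\epsilon\le B/64$, and let $R,k$ be positive integers with $d=2Rk-1\ge d_0$.

(a) For every $T\ge1$ there is a family of models with $\epsilon$-mixing cycle $T$ and bound $B$, and there is $K\ge c_0d(TB/\epsilon+B^2/\epsilon^2)$, such that the following holds. For every controller, on some model, the average cost of cycles $K+1,\dots,2K$ exceeds $J^*+3\epsilon$ with probability at least $1/5$.

(b) For every integer $L\ge1$ there is a family of models whose least mixing cycle at the entrance is a common value $T\in(L,2L]$, such that the following holds. Every learner for Problem 2 that uses at most $c_0dTB^2/\epsilon^2$ cycles returns, on some model and with probability at least $1/4$, a policy with $J^{f,T}(e_{\mathcal C})>J^*+3\epsilon$.

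The models in each family share their supports and costs, and have $d$ free probabilities in at most $R+1$ rows. They have $\phi=\square\Diamond\pi$, bounded cycles and a single unichain AMEC.

*Proof.* Let $\Delta=32\epsilon/B\le1/2$ and $\theta\in\{\pm1\}^{R\times k}$. A *round* proceeds as follows.

1. An index $i\in\{1,\dots,R\}$ is drawn uniformly and shown.
2. The controller chooses signs $\beta_1,\dots,\beta_k$.
3. A pair $(j,s)\in\{1,\dots,k\}\times\{\pm1\}$ is drawn with probability $(1+\Delta\theta_{ij}s)/(2k)$.
4. The loss is $y=\mathbf 1\{\beta_j\ne s\}$.

To realize this as a composition, let one component hold $i$ and then $(j,s)$. It has $R-1+R(2k-1)=d$ free probabilities. Store each $\beta_j$ in a deterministic register component. A deterministic task component orders the steps, counts cycles and records $y$. It receives $y$ through an action $\mathrm{read}(j,s,y)$, which the first component enables only in state $(j,s)$ and register $j$ enables only if $y=\mathbf 1\{\beta_j\ne s\}$. All components return to their initial states at the end of each period defined below. This gives a single unichain AMEC, whose entrance we take to be the start of a period.

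Before a round, the controller's behavior amounts to a possibly random table $(\beta_{ij})$. If a fraction $\eta$ of its entries differ from $\theta$, the expected loss is

$$(1-\Delta)/2+\Delta\eta.\tag{11}$$

The stationary policy $g$ that plays $\theta$ is optimal.

Let $\theta$ be uniform. Given $\theta$, the triples $(i,j,s)$ are independent, and their law does not depend on the controller. Flipping one entry of $\theta$ changes this law by a divergence of

$$\frac\Delta{Rk}\ln\frac{1+\Delta}{1-\Delta}\le\frac{3\Delta^2}{Rk}.$$

Put $N_0=Rk/(96\Delta^2)$. By Pinsker's inequality, the two laws of up to $N_0$ triples are within total variation $1/8$. Any table computed from them therefore has $\mathbb E\eta\ge7/16$; this is Assouad's argument [22]. Note also that a variable in $[0,1]$ with mean at least $7/16$ is at least $1/4$ with probability at least $1/4$.

(a) Let a period have $L=\lceil\epsilon T/B\rceil$ cycles. A round is played in the first cycle, and each of the $L$ cycles costs $By$. Then $J^*=B(1-\Delta)/2$.

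Under $g$, from any state of $X_\pi$, every cycle has expected cost $J^*$, except for at most $L-1$ cycles of a period already in progress. So $J^{g,T}\le J^*+(L-1)B/T\le J^*+\epsilon$.

Take $M=\lfloor N_0/2\rfloor$ and $K=LM$. Since $L\ge(1+\epsilon T/B)/2$, this $K$ has the required size. Cycles $K+1,\dots,2K$ correspond to rounds $M+1,\dots,2M$. The average of $\eta$ over these rounds is at least $1/4$ with probability at least $1/4$.

By Azuma's inequality, the average loss falls more than $\Delta/8$ below the average of (11) with probability at most $e^{-M\Delta^2/32}$. This is at most $1/20$ when $d_0$ is large. So with probability at least $1/5$ the average cost is at least $J^*+B\Delta/8=J^*+4\epsilon$. The same then holds for some fixed $\theta$.

(b) Let a period consist of $L$ waiting cycles of cost $B/2$, followed by $L$ cycles of cost $By$, with the round played in the first of the latter. Then $J^*=B/2-8\epsilon$.

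For $t\le2L$, put $w=\max(t-L,0)/t\le1/2$. At the entrance,

$$J^{g,t}-J^*=8\epsilon-16\epsilon w\ge0.$$

Hence the least mixing cycle $T$ lies in $(L,2L]$, does not depend on $\theta$, and has $w\ge7/16$.

Even with restarts, each round is preceded by $L$ waiting cycles. For small $c_0$, the learner therefore sees at most $N_0$ triples. With probability at least $1/4$, its policy has $\eta\ge1/4$. By (11), it then satisfies $J^{f,T}-J^*\ge wB\Delta\eta\ge3.5\epsilon$. Again the same holds for some fixed $\theta$. ∎

Since $k$ is arbitrary, $d$ cannot be replaced by the number of rows in either upper bound.

## VII. Examples

**Example 1 (assembly).** The case study of [1] has $486$ product states, $75$ of which form the AMEC. Its task model is deterministic. Its robot, fatigue and trust models have $2$, $12$ and $8$ free probabilities. Thus $d=22$, and this value is unchanged if further LTL requirements are added.

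**Example 2 (mixing cycle and span).** Let every step be a cycle. Consider a deterministic loop of even length $T$, with cost $1$ on its first half and $0$ on its second. Then $T$ is a mixing cycle for every $\epsilon$, and the bias span is $T/4$.

Next, let a state of cost $1$ move with probability $\epsilon p$ to a state of cost $0$, which returns with probability $p$. Otherwise each state stays where it is. Then $J^*=1/(1+\epsilon)$, so $T=1$ is an $\epsilon$-mixing cycle. The span $J^*/p$ is unbounded as $p\to0$.

**Example 3 (restarts).** Take three states, all labeled $\pi$. The entrance has cost $1$ and two actions. One action leads to a state of cost $0$ with probability $2/3$, and to a state of cost $1$ otherwise. The other action reverses these probabilities, and the learner does not know which is which. Each of the two states returns to the entrance with probability $p$ and otherwise stays.

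Fix $\epsilon<1/9$ and let $p\to0$. Then $J^*\to1/3$, the least mixing cycle at the entrance stays $O(1/\epsilon)$, and the wrong action has $T$-cycle average cost at least $2/3-o(1)$.

Within any number of steps independent of $p$, a learner that starts once sees only one transition from the entrance, with probability $1-o(1)$. On one of the two models it therefore chooses the wrong action with probability at least $1/3-o(1)$. All assumptions of [1] hold here, so the performance guarantee stated there also requires repeated restarts.

## VIII. Conclusion

This paper determined, up to logarithmic factors, how many cycles are needed to learn a near-optimal task assignment under an LTL constraint in terms of the mixing cycle. The answer is $d(TB/\epsilon+B^2/\epsilon^2)$ when mixing holds from every state that begins a cycle, and $dTB^2/\epsilon^2$ when it holds only from the entrance. The gain in the first case comes from using the slack in the mixing inequality to pay for variance. It remains open whether the factors of $\ln T$ in Lemma 2 are necessary, and whether $d$ can be replaced by $|S||A|$ for a single dense component with a fixed specification.
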